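# Near-Optimal Exploration in the Newsvendor Problem: A Quasi-Polynomial Approximation Scheme for General Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer who records only sales must weigh the cost of an order against what it will reveal about demand. Outside a few conjugate families, the Bayesian dynamic program that resolves this trade-off has an infinite-dimensional state and is regarded as intractable. We ask whether it can nevertheless be solved approximately. We consider stationary demand, unobserved lost sales and zero lead time, with perishable or non-perishable inventory, and we allow any prior over demand distributions on an interval $[0,B]$. Fix the service level and $\varepsilon>0$. We show that over $T$ periods some policy resets its order-up-to level only $\mathrm{polylog}(T)$ times and has Bayesian regret at most $1+\varepsilon$ times the optimal regret, plus $\varepsilon B$. Given a simulator for the predictive distribution of the next demand, such a policy can be implemented with $\exp(\mathrm{polylog}(T))$ simulator calls and arithmetic operations. No conjugacy, smoothness, identifiability or bound on the parameter dimension is needed. If $B$ exceeds the optimal one-period cost by at most a known polynomial in $T$, total cost can also be brought within a factor $1+2\varepsilon$ of optimal. The scheme extends to unbounded demand under a moment bound.

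**Keywords:** demand censoring, inventory management, newsvendor, exploration-exploitation trade-off, Bayesian dynamic programming, approximation schemes.

## 1 Introduction

When a product sells out, the retailer learns only that demand was at least the stock on hand. Stocking more is costly, but it reveals more about demand and so improves later decisions. Given a prior, the best balance between these effects is the solution of a dynamic program whose state is the posterior. This program has been solved for special conjugate families, chiefly Weibull demand with a gamma prior.

Besbes, Chaneton and Moallemi (2022) ask how much is lost by ignoring the trade-off. They prove that myopic orders converge to the right quantity under general conditions, and they find that the myopic policy is usually close to optimal in the gamma-Weibull model. They close by observing that for non-conjugate models the program is infinite-dimensional and highly intractable, which leaves no clear alternative to myopia.

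An alternative is sometimes needed. There are two-point priors under which the myopic policy has regret of order $\sqrt T$, while the optimal regret is bounded by a constant (Section 5). Moreover, without access to the optimal value it is hard to tell whether a given prior is of this kind. We therefore ask: can the trade-off be resolved almost optimally for a general prior, without a search that is exponential in the horizon or in the dimension?

We use a demanding yardstick. Over a long horizon, most of the cost of a reasonable policy would typically be incurred even if the demand distribution were known. The remainder is the *regret*, and it is the only part that exploration can affect. We seek to match the optimal regret within a factor $1+\varepsilon$, up to a small additive term that does not grow with the horizon.

**Main contributions.** Throughout, demands are i.i.d. given an unknown parameter, lead time is zero, and inventory may be perishable or non-perishable. The prior is any distribution over demand laws on $[0,B]$. Fix the service level and $\varepsilon$. We proceed in two steps.

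1. We show that near-optimal exploration requires very few decisions (Theorem 1). Some policy revises its order-up-to level only $\mathrm{polylog}(T)$ times, and its regret is at most $1+\varepsilon$ times the optimum plus $\varepsilon v$. Here $v\le B$ can be taken to be the larger of the optimal one-period cost and $B/\mathrm{poly}(T)$.

   The main idea is a rounding rule driven by the posterior. Rounding an order up never loses information, and for each demand law it is expensive at only a few places. The rule rounds finely where the posterior expects such a place. Where the posterior is mistaken, sales expose the mistake before it has cost much.

2. We turn this into an algorithm with the same guarantee (Theorem 2). It accesses the model only by sampling the predictive distribution of the next demand, which is the distribution whose fractile the myopic policy orders. It uses $\exp(\mathrm{polylog}(T))$ samples and operations, whatever the dimension of the parameter. It also estimates the optimal value, and it extends to unbounded demand under a moment bound.

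In the non-perishable case we assume no lower bound on demand, so excess stock may remain for the whole horizon. The exponents in our bounds are large. The results concern the complexity of the problem, and we do not propose the algorithm for direct use.

**Related literature.** Bayesian inventory control goes back to Scarf (1959) and Azoury (1985). Under censoring, tractable formulations rest on the conjugate families of Braden and Freimer (1991); see Lariviere and Porteus (1999) and Bisi et al. (2011). For general families, Ding et al. (2002) and Chen and Plambeck (2008) compare optimal and myopic orders, and Chen (2010) gives bounds and heuristics. Chuang and Kim (2023) study the size of the optimal exploration boost and show that the myopic gap can be large. We are not aware of a published approximation scheme for general priors.

A second stream bounds the growth rate of regret. It includes Huh and Rusmevichientong (2009), Besbes and Muharremoglu (2013), and the analyses of Thompson sampling by Chen et al. (2025) and Mukherjee et al. (2026). The last paper obtains $\tilde O(\sqrt T)$ Bayesian regret for bounded demand and, like ours, works with a generative model of demand. Such bounds do not compare a policy with the best one for the prior at hand.

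Approximation algorithms for inventory control, such as those of Levi et al. (2007) and Halman et al. (2009), treat models in which orders do not affect information. General partially observed control is PSPACE-hard (Papadimitriou and Tsitsiklis, 1987). Golowich et al. (2022) give a quasi-polynomial planner under an observability condition, which censored demand need not satisfy.

Several of our tools are borrowed. The planner is the sparse sampling method of Kearns et al. (2002), which is exponential in $T$ if applied directly. Feeding a simulated policy from queues of stored observations appears in Joulani et al. (2013), and geometrically growing batches appear in Auer et al. (2002). Charging losses to a decrease in entropy follows Russo and Van Roy (2016); Bubeck et al. (2015) combine that idea with one-dimensional convexity. The count in Lemma 1 is in the spirit of the approximation sets of Halman et al. (2009). What is new is the rounding rule with its analysis, and the treatment of carried-over stock.

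Section 2 defines the model. Section 3 gives the structural result and Section 4 the algorithm. Section 5 returns to the myopic policy, and Section 6 concludes. Proofs are in the Supplement that follows the references.

## 2 Problem Formulation

A parameter $\theta$ in a standard Borel space is drawn from a prior. Given $\theta$, demands $D_1,D_2,\dots$ are i.i.d. on $[0,B]$ with distribution function $F_\theta$, which may have atoms. For a service level $r\in(0,1)$, stocking $y$ against demand $D$ costs
$$L(y,D):=(1-r)(y-D)^++r(D-y)^+ .$$
We write $\rho:=\min\{r,1-r\}$.

In period $t$ the retailer chooses a *target* $z_t\in[0,B]$; larger targets add cost and no information. In the *perishable* case the stock level is $y_t=z_t$. In the *non-perishable* case it is $y_t=\max\{z_t,x_t\}$, where $x_1=0$ and $x_{t+1}=(y_t-D_t)^+$. The retailer then observes the sales $D_t\wedge y_t$. A policy $\mu$ chooses targets from past observations and independent randomization. Its cost, and the optimal cost, are
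$$V_T^\mu:=\mathbb E\sum_{t=1}^T L(y_t,D_t),\qquad V_T^*:=\inf_\mu V_T^\mu .$$

Let $C_\theta(y):=\mathbb E[L(y,D_1)\mid\theta]$. This function is convex, has right derivative $F_\theta(y)-r$, and is minimized at $q_\theta:=\inf\{y:F_\theta(y)\ge r\}$. In both cases, a retailer who knows $\theta$ stocks $q_\theta$ in every period. With $\Delta_\theta(y):=C_\theta(y)-C_\theta(q_\theta)$, the regret and the optimal regret are
$$R^\mu:=\mathbb E\sum_{t=1}^T\Delta_\theta(y_t),\qquad R^*:=\inf_\mu R^\mu .$$
Thus $V_T^\mu-V_T^*=R^\mu-R^*$.

We also use the overage part of the regret, $U_\theta(y):=\int_0^{y^+}(F_\theta(x)-r)^+dx$. It is nondecreasing and 1-Lipschitz, and for $0\le y\le w$,
$$U_\theta(y)\le\Delta_\theta(y),\qquad \Delta_\theta(w)-\Delta_\theta(y)\le U_\theta(w)-U_\theta(y).\tag{1}$$

The user chooses $\varepsilon\in(0,1]$ and $M\ge1$. Our bounds are stated in terms of
$$v:=\max\{V_1^*,\,B/M\},\qquad \Lambda:=\frac{\log(3TM)}{\varepsilon\rho},$$
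where $V_1^*=\min_y\mathbb E\,C_\theta(y)$. All constants in $O(\cdot)$ are universal.

A *block* consists of a target, a duration and a threshold, where the threshold is either infinite or at most the target. The retailer holds the target for the stated duration, stopping earlier if one period's sales reach the threshold or the horizon ends. A *block policy* chooses a new block, using all past data, whenever the previous one ends. Finite thresholds are needed only in the non-perishable case.

## 3 Structural Analysis

Our first result is that a few blocks suffice.

**Theorem 1.** *In both the perishable and non-perishable cases, for every prior over demand laws on $[0,B]$, there is a block policy $\mu$ that uses at most $H=\Lambda^{O(1)}$ blocks on every sample path and satisfies*
$$V_T^\mu-V_T^*\le\varepsilon\,(R^*+v).$$
*Its blocks belong to an explicit set $\mathcal A$ of size $\exp(O(\Lambda))$. Neither $H$ nor $\mathcal A$ depends on the prior.*

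The proof starts from an arbitrary policy and has three steps.

1. We round its orders up so that it uses few distinct quantities (Section 3.1).
2. We group the periods that use the same quantity into few blocks, in expectation (Sections 3.2 and 3.3).
3. We restart the construction whenever it has used twice its bound on the expected number of blocks. This gives a bound on every sample path.

For the rest of the section we choose units so that $B=1$. We fix an integer $J$, put $\zeta:=2^{-J}$, and fix a power of two $\eta$ such that
$$T^2M\zeta\le\eta\le\rho.\tag{2}$$
In particular $T^2\zeta\le\eta v$ and $\log T\le J$. Condition (2) remains true if the horizon is shortened.

### 3.1 Few Order Quantities

A *cell* of depth $j\in\{0,\dots,J\}$ is a dyadic interval $I=(b-u,b]\subseteq[0,1]$ of width $u=2^{-j}$. We add the point $0$ to the leftmost cell of each depth. With $k:=1+1/\eta$, define
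$$m_I(\theta):=P(b-ku\le D_1<b\mid\theta),\qquad \Delta_I(\theta):=\min_{b-u\le y\le b}\Delta_\theta(y).$$
We call $I$ *critical* for $\theta$ if
$$u\,m_I(\theta)>\eta\,\Delta_I(\theta)+\zeta .\tag{3}$$
Cells of depth $J$ are never critical. The next lemma shows that rounding up is cheap outside critical cells, and that these are rare.

**Lemma 1.** *Fix any $\theta$.*

*(a) For every cell $I$ and $y\in I$, $\;U_\theta(b)-U_\theta(y)\le\eta\,\Delta_\theta(y)+u\,m_I(\theta)$.*

*(b) At most $N:=18J^2/\eta$ cells are critical for $\theta$.*

The retailer does not know which cells are critical, so we use the posterior. Let $y^\circ$ be the smallest minimizer of $\mathbb E\,C_\theta(y)$ and let $\delta:=\eta/(NJ)$. A cell of depth less than $J$ is *wide* if it contains $0$ or if $u>\delta(v+\rho|b-y^\circ|)$.

*Rounding rule.* Let $y_t$ be a proposed level and $\mathcal F_{t-1}$ the available information. Start from $[0,1]$. While the current cell $I$ is wide, or $P(I\text{ is critical}\mid\mathcal F_{t-1})>1/4$, pass to the half of $I$ that contains $y_t$. Let $g_t$ be the right endpoint of the final cell.

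**Proposition 1.** *Let $(\mathcal F_t)$ be a filtration such that $D_t$ has law $F_\theta$ given $\theta$ and $\mathcal F_{t-1}$. Let $y_t\in[0,1]$ be predictable, and let $\mathcal T\subseteq\{1,\dots,T\}$ be a predictable set of periods in which $\mathcal F_t$ reveals $D_t\wedge g_t$. Then $y_t\le g_t\le\max\{2y_t,\zeta\}$, the expected number of distinct values among $g_1,\dots,g_T$ is at most $K:=288J^4/(\eta^2\rho)$, and*
$$\mathcal E:=\mathbb E\sum_{t\in\mathcal T}\big[U_\theta(g_t)-U_\theta(y_t)\big]\le3\eta\,\mathbb E\sum_{t=1}^T\Delta_\theta(y_t)+18\eta v.\tag{4}$$

The difficulty is that the final cell may be critical after all. The key observation is that $m_I$ plays two roles. It bounds the cost of rounding, and it is the probability of an event that sales reveal. A cell can therefore cause a loss of $u$, beyond the allowed fraction of regret, only by yielding a constant amount of information about whether it is critical. Since critical cells are rare, there is little such information to be had.

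### 3.2 Few Decisions

Consider the perishable case. We simulate a given policy $\mu$ on a *virtual* clock, round its level $y_t$ to $g_t$, and serve virtual period $t$ with a stored sales observation taken at target $g_t$. This observation determines the sales that $\mu$ would have seen.

Each target has its own first-in, first-out *queue* of observations. If the $i$th read from a queue finds it empty, we *refill* it by running a real block of duration $\lfloor\eta i\rfloor+1$ at that target. Successive refills occur at indices that grow by a factor above $1+\eta$. Hence, for each queue,
$$\#\text{real periods}\le(1+\eta)\,\#\text{reads},\qquad\#\text{refills}\le3J/\eta.\tag{5}$$
Regret is a sum of nonnegative terms that does not depend on their order, so buying observations early costs little.

**Proposition 2.** *In the perishable case, for every prior and policy $\mu$ there is a block policy $\mu'$ with at most $3JK/\eta$ blocks in expectation and*
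$$R^{\mu'}\le R^\mu+O(\eta)\,(R^\mu+v).$$

### 3.3 Non-Perishable Case

With carry-over, the order of the periods matters. A block may leave stock that $\mu$ would not have held, and slow demand may keep it there for a long time. Our remedy is to turn to the queues only with small probability. Otherwise we follow $\mu$ in real time, for long enough that its own regret covers the expected cost of such stock.

Let $y_t$ and $D_t$ be the virtual levels and demands, and write $D[s,t):=D_s+\dots+D_{t-1}$. Replacing $y_t$ by $\max\{y_t,\zeta\}$ preserves feasibility and adds at most $T\zeta$ to the regret, so we assume $y_t\ge\zeta$. The *scale* of period $s$ is the power of two $a$ with $a\le y_s<2a$.

Each virtual period is either *replayed* from the queue of $g_t$, or is part of a *live round*. Period $s$ is a *checkpoint* in three cases: $s=1$; a live round ended with period $s-1$; or period $s-1$ was replayed and the queue of $g_s$ is empty. Any other period that follows a replayed one is replayed. At a checkpoint $s$ with scale $a$, we toss a coin that shows heads with probability $\eta$.

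- *Heads.* Period $s$ is replayed, after a refill if its queue is empty.
- *Tails.* A live round starts. It covers consecutive periods $t\ge s$ for as long as $t\le T$, $D[s,t)<a/2$ and $y_t<4a$.

Each of the first $n_0:=2\lceil4J/\rho\rceil$ periods of a round is served by a one-period block with target $y_t$. Any remaining periods are divided into *runs*. A run that starts at $t_0$ has target $\min\{y_{t_0}+\eta a,1\}$. It continues while the round continues, $|y_t-y_{t_0}|\le\eta a$, and no earlier demand of the run has reached $\eta a$. It reads from a private queue, refilled as in Section 3.2 by blocks with threshold $\eta a$. Entries left over when the run ends are discarded.

**Proposition 2NP.** *In the non-perishable case, for every prior, initial stock in $[0,1]$ and policy $\mu$, this construction gives a block policy $\mu'$ with $O(J^2K/\eta^5)$ blocks in expectation and*
$$R^{\mu'}\le R^\mu+O(\eta/\rho^2)\,(R^\mu+v).$$

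## 4 Dynamic Programming Analysis

Theorem 1 replaces a dynamic program with $T$ stages by one with $H$ stages and finitely many actions. Its state is still a posterior, but sampling makes the size of the state space irrelevant. The constructions of Section 3 are used only in the analysis; the algorithm never computes them. It needs the following access to the model.

**Assumption 1 (Simulator).** *Given a history of stock levels and sales, one can draw an independent sample from the posterior predictive distribution of the next demand.*

For example, if the prior is an explicit list of finitely supported demand laws, a simulator call takes time polynomial in the input size and $T$.

**Theorem 2.** *Suppose demand lies in $[0,B]$ and Assumption 1 holds. In both the perishable and non-perishable cases, there is an algorithm with input $(T,r,B,M,\varepsilon)$ that makes $\exp(\Lambda^{O(1)})$ simulator calls and arithmetic operations and, for every prior, implements a policy $\hat\mu$ with at most $\Lambda^{O(1)}$ blocks such that*
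$$V_T^{\hat\mu}-V_T^*\le\varepsilon\,(R^*+v).$$
*It also returns a number $\hat V$ with $\mathbb E|\hat V-V_T^*|\le\varepsilon(R^*+v)$.*

Two choices of $M$ are of particular interest. With $M=1$, the guarantee reads $R^{\hat\mu}\le(1+\varepsilon)R^*+\varepsilon B$. With $M\ge B/V_1^*$, we have $v=V_1^*$. Since $R^*$ and $V_1^*$ are both at most $V_T^*$, it then follows that
$$\frac{V_T^{\hat\mu}-V_T^*}{V_T^*}\le2\varepsilon .$$
For fixed $r$ and $M\le\mathrm{poly}(T)$, the running time stays quasi-polynomial even if $\varepsilon=1/\log T$. The ratio $R^{\hat\mu}/R^*$ then tends to one whenever $R^*/v$ stays bounded away from zero.

Because $M$ enters only through its logarithm, unbounded demand can be truncated.

**Corollary 1.** *Let demand and targets take values in $[0,\infty)$, and let Assumption 1 hold. Suppose we are given $B$ and $M\ge1$ such that*
$$T^2\,\mathbb E[D_1\mathbb I_{\{D_1\ge B\}}]\le\varepsilon V_1^*/2,\qquad M\ge B/V_1^*.$$
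*Then the algorithm of Theorem 2, applied to the demands $D_t\wedge B$, has optimality gap at most $2\varepsilon(R^*+V_1^*)$ in the original problem.*

If $\mathbb E[D_1^{1+\gamma}]\le(\kappa V_1^*)^{1+\gamma}$ for some $\gamma>0$ and $\kappa\ge1$, Markov's inequality shows that one may take $M=B/V_1^*=(2T^2\kappa^{1+\gamma}/\varepsilon)^{1/\gamma}$. Every gamma-Weibull model with finite mean demand satisfies such a bound.

## 5 Analysis of the Myopic Optimality Gap

The estimate $\hat V$ gives a benchmark against which the myopic policy can be evaluated outside conjugate families. The next example shows that the gap can be almost the whole of the myopic regret. It is an inventory version of the informative-action examples of Russo and Van Roy (2018).

**Proposition 3.** *Let $r=1/2$ and $B=1$. For every $T$ there is a two-point prior such that, in both the perishable and non-perishable cases, $R^*\le4$, while the myopic policy and Thompson sampling each have regret at least $\sqrt T/256$.*

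On these instances the policy of Theorem 2 has bounded regret.

## 6 Concluding Remarks

For bounded stationary demand and zero lead time, near-optimal exploration takes only polylogarithmically many decisions under any prior, at fixed accuracy and service level. Given a predictive simulator, these decisions can be found in quasi-polynomial time. Three features of the newsvendor problem are responsible: larger orders are more informative, the cost is convex, and its curvature is visible in sales.

The guarantee includes the additive term $\varepsilon v$, and the cost of Bayesian inference is left to the simulator. We do not know whether the running time can be made polynomial for fixed $\varepsilon$. Positive lead times are also left open.

---

# Supplement

We drop the subscript $\theta$ where no confusion can arise. Except in the proof of Corollary 1, $B=1$, so that $0\le\Delta\le1$.

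## A Proofs for Section 3

### A.1 Rounding

**Proof of Lemma 1.** Put $c:=b-ku$, so that $m_I=F(b-)-F(c-)$.

(a) We have
$$U(b)-U(y)\le u\,(F(b-)-r)^+\le u\,(F(c-)-r)^++u\,m_I .$$
If $c\le0$, the first term on the right is zero. Otherwise $y-c\ge u/\eta$, so $\Delta(y)\ge U(y)\ge(u/\eta)(F(c-)-r)^+$.

(b) Fix a depth, and split its cells into $2k$ classes according to $b/u$ modulo $2k$.

Suppose $I$ is critical and $c>q$. Then $F(c-)\ge r$, so $\Delta$ has slope at least $m_I$ to the right of $b$. Any cell $I'$ of the same class further right starts at least $u/\eta$ beyond $b$. By (3),
$$\Delta_{I'}\ge\Delta_I+m_Iu/\eta>2\Delta_I+\zeta .\tag{A.1}$$
Since $\Delta\le1$, each class contains at most $J+1$ critical cells with $c>q$.

Suppose $I$ is critical and $b\le q$. Then $F(b-)\le r$, so $\Delta$ is nonincreasing up to $b$ and has slope at most $-m_I$ to the left of $c$. Any cell $I'$ of the same class further left ends at least $u/\eta$ before $c$. Hence (A.1) holds again, and each class contains at most $J+1$ such critical cells.

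At most $k$ cells satisfy $c\le q<b$. Each depth thus has at most $4k(J+1)+k\le18J/\eta$ critical cells, and only $J$ depths have any. □

**Proof of Proposition 1.** The rule stops by depth $J$. A final cell that contains $0$ has depth $J$, and any other cell has $b\le2(b-u)$. This gives the bounds on $g_t$.

*Step 1: the number of values.* Let $p_I$ be the prior probability that $I$ is critical. By Lemma 1(b), $\sum_Ip_I\le N$. By Doob's maximal inequality, the posterior probability that $I$ is critical ever exceeds $1/4$ with probability at most $4p_I$. Each depth has at most $2+2/(\delta\rho)\le4/(\delta\rho)$ wide cells. Every final cell is a half of a cell that is wide or has crossed the level $1/4$. The expected number of final cells is therefore at most
$$2\Big(\frac{4J}{\delta\rho}+4N\Big)\le\frac{16NJ^2}{\eta\rho}=K .$$

*Step 2: one period.* Write $\mathbb E_t$ and $P_t$ for conditioning on $\mathcal F_{t-1}$. Suppose $t\in\mathcal T$, and let $I$ be the final cell. Let $A$ be the event that $I$ is critical, and put
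$$p:=P_t(A)\le\tfrac14,\qquad m_1:=\mathbb E_t[m_I\mathbb I_A],\qquad m_0:=\mathbb E_t[m_I\mathbb I_{A^c}].$$
The indicator $Z$ of $\{b-ku\le D_t<b\}$ is a function of $D_t\wedge g_t$. Under $P_t$ its mean is $m_0+m_1$, and its mean given $A$ is $m_1/p$.

By the variational formula for relative entropy, the Bernoulli divergence satisfies $\mathrm{kl}(x,x')\ge x-\log(1+(e-1)x')\ge x-2x'$. Hence the mutual information $\iota$ between $\mathbb I_A$ and $Z$ under $P_t$ satisfies
$$\iota\ge p\,\mathrm{kl}(m_1/p,\,m_0+m_1)\ge m_1-2p(m_0+m_1)\ge(m_1-m_0)/2 .$$
The conclusion is trivial if $p=0$. It follows that $\mathbb E_t[m_I]\le2m_0+2\iota$. Since (3) fails on $A^c$, we also have $u\,m_0\le\eta\,\mathbb E_t\Delta(y_t)+\zeta$. Lemma 1(a) now gives
$$\mathbb E_t[U(g_t)-U(y_t)]\le3\eta\,\mathbb E_t\Delta(y_t)+2\zeta+2u\,\iota .\tag{A.2}$$

*Step 3: summing the information.* Let $\phi$ be the binary entropy. Since $\mathcal F_t$ reveals $Z$,
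$$\iota\le\phi(P_t(A))-\mathbb E_t\,\phi(P_{t+1}(A)).$$
For a fixed cell $I$, the right side is nonnegative in every period, and its expectations sum to at most $\phi(p_I)$. Writing $u_I$ for the width of $I$, we obtain
$$\mathcal E\le3\eta\,\mathbb E\sum_t\Delta(y_t)+2T\zeta+2\sum_{I\text{ not wide}}u_I\,\phi(p_I).\tag{A.3}$$

Suppose $I$ is critical and not wide. By (3), some $y$ in its closure has $\Delta(y)\le u/\eta$. Since $L(y,D)\ge\rho|y-D|$,
$$\rho|y-y^\circ|\le C(y)+C(y^\circ)\le u/\eta+2C(y^\circ).$$
Thus $u\le\delta(v+ku+2C(y^\circ))$. As $\delta k\le1/2$, this yields $u\le2\delta(v+2C(y^\circ))$. By Lemma 1(b) and $\mathbb E\,C(y^\circ)\le v$,
$$\sum_{I\text{ not wide}}u_Ip_I\le6\delta Nv .$$
Finally, $\phi(p)\le p\log(e/p)\le Jp+e^{-J}$, and the cells of depth less than $J$ have total width $J$. The last sum in (A.3) is therefore at most $6\delta NJv+Je^{-J}\le6\eta v+2\zeta$. Since $T\zeta\le\eta v$, this proves (4). □

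### A.2 Grouping into Blocks

We use the following coupling in both cases. Given $\theta$, draw independent i.i.d. sequences with law $F_\theta$, called *stacks*. There is one stack for each cell endpoint. There is also one for each virtual period, used if a live one-period block or a run starts in that period. A real period takes the first undrawn entry of the relevant stack as its demand. A virtual period takes the first unread entry.

The stack used by a real period depends only on earlier real demands and the randomization. The stack used by a virtual period depends only on earlier virtual demands and the randomization. Indeed, the shared queues are refilled without thresholds, and the threshold of a run affects only when entries of its own stack are drawn. Therefore, given $\theta$, the real demands $\hat D_n$ are i.i.d., and so are the virtual demands $D_t$. In particular, the virtual trajectory has the law of $\mu$.

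Each virtual period consumes a distinct real period. Hence at least $s-1$ real periods have elapsed when virtual period $s$ begins. For the analysis we let the real process continue until virtual period $T$ has been served. The policy $\mu'$ consists of its first $T$ real periods.

**Proof of Proposition 2.** Apply Proposition 1 to the virtual process, with $\mathcal T=\{1,\dots,T\}$ and the filtration generated by the randomization and the observations $D_t\wedge g_t$. By (5), the expected number of blocks is at most $3JK/\eta$. By (5) and (1),
$$R^{\mu'}\le(1+\eta)\,\mathbb E\sum_t\Delta(g_t)\le(1+\eta)(R^\mu+\mathcal E),$$
and (4) completes the proof. □

**Proof of Proposition 2NP.** Let $R:=\mathbb E\sum_t\Delta(y_t)\le R^\mu+T\zeta$. Feasibility of $\mu$ gives
$$y_t\ge y_s-D[s,t)\qquad(s\le t).\tag{A.4}$$
Within a round, therefore, $y_t>a/2\ge\eta a$. The conditions that end rounds and runs can thus be checked from the sales $D_t\wedge y_t$. The real level is at least the real target, which is at least the virtual level being served. So real sales determine every observation that the construction needs.

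Let $\mathcal F_t$ be generated by the randomization of $\mu$, the coins through period $t+1$, and the observations through period $t$. These are $D_t\wedge g_t$ in replayed periods and $D_t\wedge y_t$ in live ones. The posterior at period $t$ does not depend on the coin of period $t$. Proposition 1 applies with $\mathcal T$ the set of replayed periods, and gives $\mathcal E\le3\eta R+18\eta v$.

*Step 1: the number of blocks.* The shared queues need at most $3JK/\eta$ refills in expectation. A checkpoint that does not follow a live round has an empty queue, so it causes a refill with probability $\eta$. The expected number of such checkpoints is at most $3JK/\eta^2$. Every other checkpoint follows a distinct toss of tails. The expected number $X$ of checkpoints thus satisfies $X\le3JK/\eta^2+(1-\eta)X$, and $X\le3JK/\eta^3$.

Within a round, the downward variation of $y_t$ is less than $a/2$, so its total variation is less than $4a$. Fewer than $1/(2\eta)$ demands before the last period reach $\eta a$. Hence a round has at most $6/\eta$ runs. A block that stops at its threshold is the last of its run, so (5) holds for private queues. A round therefore uses at most $n_0+18J/\eta^2=O(J/\eta^2)$ blocks, which gives the stated bound.

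*Step 2: charges.* Given $\theta$, define
$$\tau_s(x):=\sum_{i=0}^{T-s}P(D_1+\dots+D_i<x\mid\theta).$$
By the strong Markov property, $\tau_s(x+x')\le\tau_s(x)+\tau_s(x')$. Call a scale $a$ *fast* if $P(D_1\ge a/4\mid\theta)\ge\rho/2$, and *slow* otherwise.

If $a$ is fast, two demands of at least $a/4$ arrive within $4/\rho$ periods on average, so $\tau_s(a/2)\le4/\rho$. Also, a round of that scale outlasts $n_0$ periods with probability at most $2(1-\rho/2)^{n_0/2}\le\zeta$. The event that some round of fast scale contains a run thus has probability at most $T\zeta$. It contributes at most $T^2\zeta$ to $R^{\mu'}$.

If $a$ is slow, then $F-r\ge\rho/2$ on $[a/4,\infty)$, and so
$$\Delta(y)\ge\rho y/4\qquad(y\ge a/2).\tag{A.5}$$

To a checkpoint $s$ with scale $a$ we assign the charge
$$\Gamma_s:=\Delta(y_s)+\mathbb I_{\{a\text{ slow}\}}\,a\,\tau_s(a/2).$$
We claim that
$$\mathbb E\sum_{\text{tails}}\Gamma_s\le\frac{17R}{\rho},\qquad\mathbb E\sum_{\text{heads}}\Gamma_s\le\frac{34\eta R}{\rho}.\tag{A.6}$$

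For a round starting at $s$, let $W_s:=\{t\in[s,T]:D[s,t)<a/2\}$. This interval contains the round, and its expected length given $\theta$ and $\mathcal F_{s-1}$ is $\tau_s(a/2)$. Rounds of the same scale have disjoint intervals. Indeed, if a later round starts at $s'\in W_s$, the earlier one must have ended because the level reached $4a$, and then $y_{s'}>2a$ by (A.4).

If $t\in W_s$, then $a<2y_t$. The scales of all rounds whose intervals contain $t$ therefore sum to at most $4y_t$. If one of them is slow, (A.5) gives $4y_t\le16\Delta(y_t)/\rho$. Summing over $t$ proves the first inequality in (A.6). The coin at $s$ is independent of $\Gamma_s$ and of the event that $s$ is a checkpoint. The second expectation is thus $\eta/(1-\eta)\le2\eta$ times the first.

*Step 3: the real stock.* Let $z_n$ be the real targets. The first target is at least the initial stock, so the real level is
$$\ell_n=\max_{m\le n}\big(z_m-\hat D[m,n)\big).$$
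Put $e(m):=3\eta a$ if real period $m$ belongs to a run of scale $a$, and $e(m):=0$ otherwise.

Let $m$ be a real period of a live round. If it serves virtual period $t$, then $z_m\le y_t+e(m)$. Suppose instead that it is discarded, and let $t$ be the last period of its run. Then $D_t<\eta a$, since otherwise the block would have stopped with nothing to discard. Hence $z_m\le y_t+2\eta a\le y_t-D_t+e(m)$.

In either case, suppose $t'>t$ and that virtual periods $t,\dots,t'-1$ are live and are served before real period $n>m$. Live periods are served in order, so (A.4) gives
$$z_m-\hat D[m,n)\le y_{t'}+e(m).\tag{A.7}$$

For a checkpoint $s$ with heads, let $n_s$ be the last period of its refill, or the first real period after the toss if there is no refill. Then $n_s\ge s$, and $n_s$ is known at the toss. We claim that for all $m\le n$,
$$z_m-\hat D[m,n)\le\max\Big\{z_n,\ \max_{\text{heads }s:\,n_s\le n}\big(g_s-\hat D[n_s,n)\big)\Big\}+e(m).\tag{A.8}$$
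This is clear if $z_m=z_n$, or if $m$ belongs to a refill of a shared queue. Otherwise $m$ is live, and there are two cases.

- No heads occurs between $m$ and $n$. Apply (A.7) with $t'$ the period served by $n$, or the last period of its run if $n$ is discarded, and use $y_{t'}\le z_n$.
- The first heads after $m$ occurs at a checkpoint $s$, before $n$. Apply (A.7) with $t'=s$, at the first real period after the toss, and use $y_s\le g_s$. If $n<n_s$, then $z_n=g_s$. Otherwise subtract the later demands, which include $\hat D[n_s,n)$.

This proves (A.8).

*Step 4: the regret.* Let $e_n:=e(m)$ for an index $m$ attaining $\ell_n$ if $\ell_n>z_n$, and let $e_n:=0$ otherwise. By (1) and (A.8),
$$\Delta(\ell_n)\le\Delta(z_n)+\sum_{\text{heads }s:\,n_s\le n}U\big(g_s-\hat D[n_s,n)\big)+e_n .\tag{A.9}$$
We sum over $n\le T$. By Step 2, at a cost of $T^2\zeta$ we may omit the terms that come from runs of fast scale.

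For the first term of (A.9), the target of a run exceeds each level it serves by at most $2\eta a$. By (5), the expected sum is at most
$$(1+\eta)(R+\mathcal E)+4\eta\,\mathbb E\sum_{\text{tails}}\Gamma_s .$$

For the second term, condition on $\theta$ and the real history at the toss. Since $g_s\le2y_s<4a$, checkpoint $s$ contributes at most $U(g_s)\tau_s(4a)\le8\,U(g_s)\tau_s(a/2)$ in expectation. This is at most $32\,U(g_s)/\rho$ if $a$ is fast, and at most $32a\,\tau_s(a/2)$ if $a$ is slow. In both cases it is at most $(32/\rho)(\Gamma_s+U(g_s)-U(y_s))$. Period $s$ is replayed, so the expected sum is at most
$$\frac{32}{\rho}\Big(\mathbb E\sum_{\text{heads}}\Gamma_s+\mathcal E\Big).$$

For the third term, $e_n>0$ requires $\hat D[m,n)<z_m\le5a$, where $a$ is the scale of the round containing $m$. A round starting at $s$ can therefore contribute $3\eta a$ only in two kinds of periods. The first are its own real periods, which number at most $2|W_s|$. The second are later periods before real demand since its end reaches $5a$, whose expected number is at most $\tau_s(5a)\le10\,\tau_s(a/2)$. The expected sum is at most $36\eta\,\mathbb E\sum_{\text{tails}}\Gamma_s$.

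Combining these bounds with (A.6),
$$R^{\mu'}\le(1+\eta)(R+\mathcal E)+\frac{32}{\rho}\Big(\frac{34\eta R}{\rho}+\mathcal E\Big)+\frac{680\,\eta R}{\rho}+T^2\zeta .$$
The result follows from the bounds on $R$ and $\mathcal E$ and from $T^2\zeta\le\eta v$. □

### A.3 A Bound on Every Sample Path

**Proof of Theorem 1.** By Propositions 2 and 2NP, there are a universal $c_0\ge1$ and an integer $H_0=O(J^2K/\eta^5)$ with the following property. Any policy $\mu$ can be transformed into a block policy with at most $H_0$ blocks in expectation and regret at most $R^\mu+\lambda(R^\mu+v)$, where $\lambda:=c_0\eta/\rho^2$.

Take $J:=\lceil c_1\log(3TM/(\varepsilon\rho))\rceil$, and let $\eta$ be the largest power of two with $\lambda J\le\varepsilon/16$. For a large enough universal $c_1$, condition (2) holds. Moreover $J=O(\Lambda)$ and $H_0=\Lambda^{O(1)}$.

Choose $\mu_0$ with $R^{\mu_0}\le R^*+\zeta$. For $i=1,\dots,J$, let $\mu_i$ follow $\mu_{i-1}$ for its first $2(i-1)H_0$ blocks. If the horizon has not ended by then, $\mu_i$ switches to the transform of the continuation of $\mu_{i-1}$, computed for the current posterior, stock and remaining horizon. The transform is explicit in these data, so $\mu_i$ is a policy.

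The optimal one-period cost under the posterior has expectation at most $V_1^*$. The value of $v$ used at the switch therefore has expectation at most $2v$, and
$$R^{\mu_i}+2v\le(1+\lambda)(R^{\mu_{i-1}}+2v).$$
By Markov's inequality and induction, $\mu_i$ uses more than $2iH_0$ blocks with probability at most $2^{-i}$.

Stop $\mu_J$ after $2JH_0$ blocks, and finish the horizon with one block of target $0$, duration $T$ and infinite threshold. This adds at most $T\zeta$ to the regret, and the policy now uses at most $H:=2JH_0+1$ blocks.

Next, round every target up to a multiple of $\zeta$. Each stock level rises by an amount in $[0,\zeta]$, so the unrounded policy can still be simulated, and regret rises by at most $T\zeta$. Blocks end at the same times, because a finite threshold never exceeds its target. Since $(1+\lambda)^J\le1+\varepsilon/8$, the final regret is at most
$$R^*+\frac\varepsilon4(R^*+v)+2\zeta+2T\zeta\le R^*+\varepsilon(R^*+v).$$
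Targets are multiples of $\zeta$, durations may be capped at $T$, and finite thresholds are powers of two in $[\zeta^2,1]$. Hence $|\mathcal A|=\exp(O(J))$. □

## B Proofs for Section 4

**Proof of Theorem 2.** Take $H$ and $\mathcal A$ from Theorem 1 with accuracy $\varepsilon/2$. Consider the dynamic program whose states are histories $\omega$, whose actions are blocks $\alpha\in\mathcal A$, and which has $H$ stages. At the last stage only blocks of duration $T$ and infinite threshold are allowed. Histories of length $T$ are absorbing and cost nothing.

Let $Q_i(\omega,\alpha)$ be the optimal action values with $i$ stages left, let $G_i:=\min_\alpha Q_i$, and put $G_0:=0$. By Theorem 1, at the empty history,
$$V_T^*\le G_H\le V_T^*+\tfrac\varepsilon2(R^*+v).\tag{B.1}$$

A block can be simulated with at most $T$ calls. In each period we sample a demand, record its cost, and append only the stock level and the sales to the history. The resulting history $\omega'$ has the correct law, and the recorded cost $c$ has the correct mean. So $c+G_{i-1}(\omega')$ lies in $[0,T]$ and has mean $Q_i(\omega,\alpha)$.

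We now apply sparse sampling (Kearns et al., 2002), with a short analysis for completeness. Put $\hat G_0:=0$. For each $\alpha$, simulate $S$ independent outcomes $(c_j,\omega_j)$ and set
$$\hat Q_i(\omega,\alpha):=\frac1S\sum_{j=1}^S\big(c_j+\hat G_{i-1}(\omega_j)\big),\qquad\hat G_i:=\min_\alpha\hat Q_i ,$$
with fresh samples in every recursive call. Let $d_i:=\sup_\omega\mathbb E\max_\alpha|\hat Q_i-Q_i|$ and $d_0:=0$. Bounding the maximum by the sum gives
$$d_i\le|\mathcal A|\big(T/\sqrt S+d_{i-1}\big),\qquad\text{so}\qquad d_i\le d:=H|\mathcal A|^HT/\sqrt S .$$

At the start of each real block, the policy $\hat\mu$ computes fresh estimates and plays a block that minimizes $\hat Q_i$. The true action value of that block exceeds $G_i$ by at most $2d$ in expectation. Summing over stages gives $V_T^{\hat\mu}\le G_H+2Hd$.

Take $S:=\lceil(4H^2|\mathcal A|^HTM/\varepsilon)^2\rceil$, so that $2Hd\le\varepsilon v/2$. With (B.1), this proves the guarantee for $\hat\mu$, and also for $\hat V:=\hat G_H$ evaluated at the empty history. The number of calls and operations is at most $\mathrm{poly}(T,H)\,(|\mathcal A|S)^H=\exp(\Lambda^{O(1)})$. □

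**Proof of Corollary 1.** Let $\xi:=T^2\,\mathbb E[D_1\mathbb I_{\{D_1\ge B\}}]$, and use a bar for the problem with demands $D_t\wedge B$. A policy with targets in $[0,B]$ has the same stock levels and sales in both problems. Its two costs differ by the constant $c:=rT\,\mathbb E(D_1-B)^+$. Truncating the simulator's output gives a simulator for the barred problem.

Given any policy $\mu$ for the original problem, simulate it and use its stock levels, capped at $B$, as targets. If all demands are below $B$, the simulation is exact and the cost does not increase. Otherwise, period $t$ costs at most $B+(D_t-B)^+$. Hence
$$\bar V_T^*+c\le V_T^*+T^2B\,P(D_1\ge B)+T\,\mathbb E(D_1-B)^+\le V_T^*+\xi .$$
Capping cannot help a retailer who knows $\theta$, so $\bar R^*\le R^*+\xi$. Also $L(y\wedge B,D\wedge B)\le L(y,D)$, so $\bar v\le V_1^*$. By Theorem 2, the optimality gap in the original problem is at most
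$$\xi+\varepsilon(R^*+\xi+V_1^*)\le2\varepsilon(R^*+V_1^*).\qquad\square$$

## C Proofs for Section 5

**Proof of Proposition 3.** Let $\beta:=1/(16\sqrt T)$ and let $\theta=\pm1$ with equal probability. Demand is uniform on $[0,\frac14]$ with probability $\frac12+\theta\beta$, and uniform on $[\frac12,\frac34]$ with probability $\frac14-\theta\beta$. With the remaining probability $\frac14$, it is uniform on $[\frac34,\frac78]$ if $\theta=1$ and on $[\frac78,1]$ if $\theta=-1$.

Consider the policy that stocks $1$ until a demand exceeds $\frac34$, and then targets $q_\theta$. It learns $\theta$ after four periods on average. The stock left over is below $\frac14$ and is cleared within three further periods on average. Each period has regret at most $\frac12$, so $R^*\le4$.

Both laws satisfy $F_\theta(\frac34)=\frac34$. Neither the myopic policy nor Thompson sampling therefore ever stocks more than $\frac34$. The relative entropy between the two laws of $D_t\wedge\frac34$ is at most their chi-square divergence,
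$$\frac{4\beta^2}{1/2-\beta}+\frac{4\beta^2}{1/4+\beta}\le26\beta^2 .$$
By Pinsker's inequality, the two laws of $y_t$ are within total variation distance $\frac12$ for every $t\le T$.

On $[\frac14,\frac12]$ the function $\Delta_\theta$ has slope $\theta\beta$. By convexity, $\Delta_1(y)+\Delta_{-1}(y)\ge\beta/4$ for all $y$. Each period thus has expected regret at least $\frac12\cdot\frac12\cdot\frac\beta4$, and the total is at least $T\beta/16=\sqrt T/256$. □
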